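# OAK: Regression Splines within 1+ε of the Minimax Risk, on Every Design, in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The AKORN algorithm of Madhow, Baby and Wang (2025) fits a linear spline in quadratic time and attains the minimax rate over $TV_1$ classes up to logarithmic factors, without knowing the smoothness of the ground truth. We replace the rate by the minimax risk itself. For every order $k$ and every set of covariates, our algorithm OAK (Optimal Adaptive Knots) returns a sparse spline whose error is at most $1+\varepsilon$ times the exact finite-sample minimax risk at radius $TV_k[f]$, plus an iterated-logarithmic term. OAK is not told $TV_k[f]$, and for fixed $\varepsilon$ it runs in near-linear time. We also prove that Trend Filtering has no such guarantee. Even when tuned with knowledge of the radius, its worst-case risk exceeds the minimax risk by a fixed factor.

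## 1. Introduction

Many estimators for functions of varying smoothness share the optimal rate of convergence, so rates cannot tell us how much accuracy they still lose. The finer benchmark is the minimax risk for the covariates actually observed. This paper shows that an efficient algorithm can approach it.

We observe
$$y_i=f(x_i)+\sigma Z_i,\qquad i=1,\dots,n, \tag{1}$$
where the $Z_i$ are independent standard Gaussians and $f$ has unknown $k$th-order total variation $C=TV_k[f]$.

Trend Filtering attains the optimal rate when its penalty is matched to $C$ (Tibshirani, 2014). Madhow et al. (2025, Theorem 6.2) dispense with this tuning for $k=1$. For bounded $f$ and equally spaced covariates, AKORN outputs a spline with $\tilde O(n^{1/5}C^{2/5})$ knots and average squared error $\tilde O(n^{-4/5}C^{2/5})$, in time $O(n^2)$. A variant allows gaps of size $O(\log n/n)$. They leave higher orders and near-linear time open.

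Can a fast, adaptive spline estimator give up neither a logarithm nor a constant factor? OAK does so, with the following properties.

1. Its error is at most $1+O(\varepsilon)$ times the exact minimax risk at the unknown radius $C$, plus an additive term of order $\log\log n$. The bound is non-asymptotic and holds with high probability.
2. It handles every $k\ge0$ and every design, with no bound on $|f|$.
3. Its output is a spline of degree $k$. For $k=1$ and fixed $\varepsilon$, it has $O(n^{1/5}C^{2/5})$ knots.
4. For fixed $\varepsilon$, it takes $O(n\log^2n)$ time whenever the gaps are at least $n^{-O(1)}$.

The dependence on $\varepsilon$ is very large. OAK shows what is achievable and is not meant for practical use, so we report no experiments.

### 1.1. Key Techniques and Other Contributions

1. We measure intervals by a weight that captures the geometry of an arbitrary design, and use it to cut the data into blocks of bounded statistical complexity.
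2. In each block, an online learner solves a finite estimation game around a pilot fit.
3. We prove that the hard priors of these games can be glued together at almost no cost in variation or Bayes risk. This compares OAK with the minimax risk without a formula for that risk, and without any limiting model for the design.
4. We prove that optimally tuned Trend Filtering misses the minimax risk by a constant factor, for every $k$.

## 2. Related Work

Rate-optimal estimators over total variation classes include locally adaptive regression splines (Mammen & van de Geer, 1997) and Trend Filtering (Tibshirani, 2014). Adaptive rates, in some cases free of logarithms, are known for wavelet shrinkage (Donoho & Johnstone, 1995) and for fast dyadic piecewise polynomial fits (Akakpo, 2012; Chatterjee & Goswami, 2021). Recent work gives pointwise bounds (Chatterjee, 2024) and high-probability online-to-batch bounds that also adapt to the noise level (Liautaud et al., 2026). All of these guarantees lose at least a constant factor over total variation balls.

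Exact asymptotic risks are known for ellipsoids (Pinsker, 1980) and for Besov bodies (Donoho & Johnstone, 1998). The closest result to ours is that of Zhang (2005), who attains the latter adaptively. These classes constrain the magnitudes of coefficients in an orthonormal basis, whereas a total variation ball is only nested between two such classes. Zhang notes that in this situation his estimator may miss the minimax constant. We know of no earlier polynomial-time estimator that approaches the minimax risk over $TV_k$ balls on arbitrary designs.

Several of our ingredients are borrowed. Solving statistical games by online learning appears in Gupta et al. (2020) and Aradillas Fernández et al. (2025); a direct discretization of our problem would be exponentially large. Splitting Gaussian data in order to aggregate estimators follows Nemirovski (2000). Passing from a constraint in mean to a hard constraint is the minimax Bayes method of Pinsker and of Donoho and Johnstone. Our pilot applies level-dependent thresholds (Delyon & Juditsky, 1996) in a basis of the type introduced by Alpert (1993). The lower bound for Trend Filtering builds on the classical fact that Gaussian Bayes rules are analytic (see Brown, 1971).

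## 3. Problem Setup

Fix $k\ge0$ and $0\le x_1<\dots<x_n\le1$, with $n\ge k+2$. Write $\theta=(f(x_i))_i$ and $Y=(y_i)_i$. Square brackets denote divided differences.

**Definition 3.1.** For $1\le i\le n-k-1$, let
$$(D\theta)_i=k!\,\big(\theta[x_{i+1},\dots,x_{i+k+1}]-\theta[x_i,\dots,x_{i+k}]\big).$$
The $k$th-order total variation is $TV_k[f]=T(\theta)=\|D\theta\|_1$.

This is the Trend Filtering penalty. For $k=1$ it is the quantity used by Madhow et al.

**Definition 3.2.** The minimax risk of the design is
$$R_\sigma(C)=\inf_{\hat\theta}\ \sup_{T(\theta)\le C}\mathbb E\|\hat\theta(Y)-\theta\|^2 .$$
The infimum is over all estimators, including those that know $C$. We write $R=R_1$.

### 3.1. Additional assumptions

Like AKORN, OAK is given $\sigma$. Running times count real arithmetic operations, evaluations of elementary functions and Gaussian draws.

### 3.2. Additional Notation

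The letter $c$ denotes a constant that depends only on $k$ and may change from line to line. Numbered constants are fixed. Let $\Delta=1/\min_i(x_{i+1}-x_i)$, and let $\mathcal P$ be the polynomials of degree at most $k$. We identify functions with their values on the design.

An *interval* is a set of consecutive indices, and $\|\cdot\|_J$ is the Euclidean norm on the interval $J$. The entry $(D\theta)_i$ depends on the *window* $\{i,\dots,i+k+1\}$. We let $T_J(\theta)$ be the sum of $|(D\theta)_i|$ over the windows contained in $J$. Thus $\sum_lT_{J_l}\le T_J$ for disjoint $J_l\subseteq J$.

The falling factorial vectors (Wang et al., 2014) are
$$h_i(x_t)=\mathbf 1\{t>i+k\}\,\frac1{k!}\prod_{l=1}^k(x_t-x_{i+l}).$$
They satisfy $(Dh_i)_j=\mathbf 1\{j=i\}$, and the kernel of $D$ is $\mathcal P$.

## 4. The Pilot and OAK

After dividing the data by $\sigma$, we assume $\sigma=1$. Fix an accuracy $\varepsilon\in\{1/4,1/8,\dots\}$. With $c_0\ge1$ from Lemma A.4, set
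$$m=\varepsilon^{-13},\quad A=\varepsilon^{-19},\quad \rho^2=8c_0\varepsilon^{-18},\quad\gamma=\rho^{-2},\quad s^2=(1-2\varepsilon)^{-1}.$$
Define $l_0$ by $2^{-l_0}=\varepsilon^2$. Let $l_1$ be the least integer with $c_02^{-l_1}A\le\gamma$, and let $\kappa=2\cdot4^{l_1}$. Then $l_1\ge l_0$ and $\kappa\le\varepsilon^{-c}$.

### 4.1. The Pilot

The *weight* of an interval is
$$w(J)=\min\{\|p\|_J:\ p\in\mathcal P,\ p^{(k)}=1\}.$$
It follows from the definition that
$$w(J)^2\ge\sum_l w(J_l)^2\quad\text{for disjoint }J_l\subseteq J. \tag{2}$$

To *scan at scale $a$*, move from left to right and close a *cell* as soon as its weight exceeds $a$. What remains at the end is the *tail*, which may be empty. Every cell has at least $k+1$ points. Let $N(a)$ be one plus the number of cells of $\{1,\dots,n\}$.

Cut off the last point of each cell as a singleton. The rest of each cell, and the tail, are the level-0 *stretches*. They have weight at most $a$. Level $l+1$ is obtained by treating each level-$l$ stretch in the same way at scale $2^{-l-1}a$. The level-$l$ *pieces* are the level-$l$ stretches together with all singletons cut off so far.

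Let $I$ be a union of consecutive cells, possibly including the tail. Let $S_l\subseteq\mathbb R^I$ consist of the vectors that lie in $\mathcal P$ on each level-$l$ piece, and let $P_l$ be the orthogonal projection onto $S_l$. Choose an orthonormal basis $\Psi_l$ of $S_{l+1}\ominus S_l$ in which each vector is supported on one level-$l$ stretch. For data $y$ with noise variance $1/\varepsilon$, the pilot is
$$\tilde\theta_I=P_{l_0}y+\sum_{l\ge l_0}\sum_{\psi\in\Psi_l}\operatorname{soft}\big(\langle\psi,y\rangle,\,5\sqrt{l/\varepsilon}\big)\,\psi, \tag{3}$$
where $\operatorname{soft}(b,t)=\operatorname{sign}(b)(|b|-t)_+$.

### 4.2. OAK

We first split $Y$ into three independent Gaussian vectors $Y^{(1)},Y^{(2)},Y^{(3)}$ with mean $\theta$ and variances $(v_1,v_2,v_3)=(1/\varepsilon,s^2,1/\varepsilon)$. Take an orthogonal $3\times3$ matrix $O$ with first column $(v_i^{-1/2})_i$, draw standard Gaussian vectors $Z',Z''$, and set $Y^{(i)}=\sqrt{v_i}\,(O_{i1}Y+O_{i2}Z'+O_{i3}Z'')$.

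At scale $a$, group the cells into *full blocks* of $m$ consecutive cells. The leftover cells and the tail form the *last block*. Each block is fitted as follows, with its own internal randomness.

**Algorithm 1: `FitBlock`$(I,a,\lambda)$**

1. Compute the pilot $\tilde\theta_I$ from $Y^{(1)}$.
2. Tile $S_{l_1}$ by closed cubes of diameter $\gamma$. For each cube within distance $\rho$ of $P_{l_1}\tilde\theta_I$, minimize $T_I(\vartheta)$ over $\vartheta\in\mathbb R^I$ with $P_{l_1}\vartheta$ in the cube. Add the minimizer to a set $\mathcal N$ if $aT_I(\vartheta)\le A$ and $\|\vartheta-\tilde\theta_I\|\le2\rho$.
3. If $\mathcal N$ is empty, return $\tilde\theta_I$.
4. Let $H=\rho^2(A+16)$ and $\tau=\lceil H^2\log(2|\mathcal N|)\rceil$, and let $\pi_1$ be uniform on $\mathcal N$. For $t=1,\dots,\tau$:
   - let $\mu_t(\cdot)$ be the posterior mean for the prior $\pi_t$ and noise variance $s^2$;
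   - draw a standard Gaussian vector $\xi_t$, and set $g_t(\vartheta)=\|\mu_t(\vartheta+s\xi_t)-\vartheta\|^2-\lambda aT_I(\vartheta)$;
   - set $\pi_{t+1}(\vartheta)\propto\pi_t(\vartheta)\exp(4g_t(\vartheta)/H^2)$.
5. Return $P_{l_1}\bar\mu(Y^{(2)}_I)$, where $\bar\mu=\tau^{-1}\sum_t\mu_t$.

The multiplier $\lambda$ is a price for variation, shared by all blocks. The third copy of the data selects both $a$ and $\lambda$.

**Algorithm 2: OAK**

1. Let $a_j=2^{-j}\sqrt n$, and let $j_{\max}$ be the first $j$ with $a_j\le\varepsilon/(2n(2\Delta)^k)$. Let $\mathcal L=\varepsilon\mathbb Z\cap[0,\rho^2]$.
2. For each $\alpha=(j,\lambda)$ with $0\le j\le j_{\max}$ and $\lambda\in\mathcal L$, concatenate the outputs of `FitBlock` at scale $a_j$ into a candidate $\hat\theta_\alpha$. Let $K_\alpha$ be the number of polynomial pieces in its representation, and let $z_\alpha=\log(2(j+2)^2|\mathcal L|)$.
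3. Add the candidate $Y^{(2)}$, with $K_\alpha=n$ and $z_\alpha=1$.
4. Choose $\hat\alpha$ to minimize $\|Y^{(3)}-\hat\theta_\alpha\|^2+4\varepsilon^{-2}z_\alpha+\varepsilon K_\alpha/\kappa$.
5. Return a spline $\hat f$ of degree $k$ that interpolates $\hat\theta_{\hat\alpha}$ and has at most $(k+1)K_{\hat\alpha}$ simple knots.

Step 5 is immediate for $k=0$. For $k\ge1$, start from the polynomial of the first piece. Suppose the polynomial changes from $p$ to $\tilde p$ between $x_i$ and $x_{i+1}$. Take equally spaced points $x_i=t_0<\dots<t_k=x_{i+1}$, write $\tilde p-p=\sum_l\beta_l(x-t_l)^k$, and add $\sum_l\beta_l(x-t_l)_+^k$ to the spline. For $k=1$, all knots are design points.

### 4.3. Computational Complexity

A scan takes linear time, because $w(J)$ is determined by $2k+1$ running power sums. Each level of the pilot therefore costs $O(n)$.

Divided differences on consecutive points satisfy
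$$k!\,|g[x_i,\dots,x_{i+k}]|\le(2\Delta)^k\max_{i\le t\le i+k}|g_t|. \tag{4}$$
Hence any interval with $k+1$ points has weight at least $(2\Delta)^{-k}$, and $S_l=\mathbb R^I$ after $O(\log2\Delta)$ levels.

Let $d=\dim S_{l_1}\le\varepsilon^{-c}$. Step 2 of `FitBlock` examines at most $(2\rho\sqrt d/\gamma+2)^d$ cubes. Writing $\vartheta=p+\sum_iu_ih_i$ turns each minimization into a linear program with objective $\|u\|_1$ and $2d$ constraints. Its matrix is computed by suffix sums in time $O(d|I|)$. Its dual has $2d$ variables, so an optimal basis can be found in time $d^{O(d)}|I|$ (Chazelle & Matoušek, 1996). Step 4 costs $O(\tau|\mathcal N|^2|I|)$.

There are $O(\log(2\Delta/\varepsilon))$ scales. The total time is therefore at most $\exp(\varepsilon^{-c})\,n\log^2(2\Delta)$.

## 5. Theoretical Results

**Theorem 5.1** (Bound on OAK error). *Fix $k\ge0$. Consider any design, any $\sigma>0$ and any $f$, with responses from (1). Put $C=TV_k[f]$ and $\Lambda=\log\log(16+\sqrt nC/\sigma)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the spline returned by OAK satisfies*
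$$\sum_{i=1}^n\big(\hat f(x_i)-f(x_i)\big)^2\le(1+c\varepsilon)\,R_\sigma(C)+\varepsilon^{-c}\sigma^2\Big(\Lambda+\log\frac1\delta\Big)$$
*and has at most $\varepsilon^{-c}\big(R_\sigma(C)/\sigma^2+\Lambda+\log\frac1\delta\big)$ knots. OAK uses neither $C$ nor $\delta$, and runs in time $\exp(\varepsilon^{-c})\,n\log^2(2\Delta)$.*

The accuracy $\varepsilon$ needs no tuning to $f$. Two universal choices give the following.

**Corollary 5.2.** *Let $\nu=(nC^2/\sigma^2)^{1/(2k+3)}$.*

*(a) Take $\varepsilon=1/4$. On every design, with probability at least $1-\delta$, the total squared error is at most $c\sigma^2(\nu+\log\frac2\delta)$ and the number of knots is at most $c(\nu+\log\frac2\delta)$.*

*(b) For large $n$, take the smallest $\varepsilon$ with $\varepsilon^{-c}\le\log\log n$, where $c$ is the constant of Theorem 5.1. Fix $C,\sigma>0$. Along any sequence of designs with $R_\sigma(C)/(\log\log n)^2\to\infty$,*
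$$\sup_{TV_k[f]\le C}\ \mathbb E\sum_{i=1}^n\big(\hat f(x_i)-f(x_i)\big)^2=(1+o(1))\,R_\sigma(C).$$
*This covers equally spaced designs, on which the running time is $O(n\log^3n)$.*

For $k=1$, part (a) is AKORN's bound without its logarithms or its assumptions on $f$ and the design. Part (b) removes the constant factor as well. The next theorem shows that this is a real gain over Trend Filtering,
$$\hat\theta^{\rm tf}_\lambda=\arg\min_\vartheta\ \tfrac12\|Y-\vartheta\|^2+\lambda T(\vartheta).$$

**Theorem 5.3** (Trend Filtering misses the minimax risk). *For each $k\ge0$ there is $\eta_k>0$ such that, for $x_i=i/n$ and all $C,\sigma>0$,*
$$\liminf_{n\to\infty}\ \frac{1}{R_\sigma(C)}\ \inf_{\lambda\ge0}\ \sup_{T(\theta)\le C}\mathbb E\|\hat\theta^{\rm tf}_\lambda-\theta\|^2\ \ge\ 1+\eta_k .$$

Here $\lambda$ may depend on $n$, $C$ and $\sigma$. The theorem does not cover a penalty chosen separately for each signal or dataset.

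## 6. Proof Sketches

### 6.1. Proof Sketch of Theorem 5.1

At the scale where $aC\asymp N(a)$, the minimax risk is of order $N(a)$. We can therefore afford an error of $O(\varepsilon)$ per cell.

On blocks with very large variation, the pilot is already accurate enough. On the others, it confines the truth to a ball of radius $\rho$. The regret bound of exponential weights and Lagrange duality then bound the total error by a sum of Bayes risks. The corresponding block priors have total expected variation at most $(1+O(\varepsilon))C$.

We taper each prior to its mean near the ends of its block. Tapering cannot add information, and it costs $O(\rho+\varepsilon m)/a$ in variation. Since $\rho$ grows only like $\sqrt m$, long blocks make this affordable. The tapered priors join into one prior that nearly lives on the $TV_k$ ball, so its Bayes risk is at most about $R(C)$. Appendices A and B give the full proof.

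### 6.2. Proof Sketch of Theorem 5.3

A nearly minimax rule must be close to the posterior mean of a nearly least favourable prior. A rate-optimal Trend Filter has many local coefficients that vanish with substantial probability, yet follow the data when the data are large. Posterior means are analytic and cannot do both. Appendix C makes this uniform over priors.

## 7. Conclusion and Future Work

Over total variation classes of every order and on every design, a sparse spline can approach the exact minimax risk adaptively and in near-linear time. The main limitation is the cost in $\varepsilon$, and it would be valuable to make it polynomial. We also do not know whether the term $\Lambda$ is necessary, and we have not treated unknown $\sigma$ or non-Gaussian noise.

## A. Proofs for Cells and the Pilot

Throughout the appendices, $\sigma=1$.

### A.1. Properties of Cells

**Lemma A.1** (de Boor, 1976). *If $F^{(k)}$ is absolutely continuous, then $T_I(F)\le\int|F^{(k+1)}|$. Conversely, every $g\in\mathbb R^I$ has such an interpolant $F$ with $\int|F^{(k+1)}|\le cT_I(g)$.*

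*Proof.* Peano's formula gives $(DF)_i=\int B_iF^{(k+1)}$, where $B_i$ is the normalized B-spline with knots $x_i,\dots,x_{i+k+1}$. Since $B_i\ge0$ and $\sum_iB_i\le1$, the first claim follows.

De Boor's theorem provides functions $\phi_i$ with $\int\phi_iB_j=\mathbf 1\{i=j\}$ and $\int|\phi_i|\le c$, uniformly over knot sequences. Take $F^{(k+1)}=\sum_i(Dg)_i\phi_i$. Then $DF=Dg$, so adding a polynomial makes $F$ interpolate $g$. ∎

**Lemma A.2** (Approximation and tapering). *Let $J\subseteq I$ be intervals.*

*(a) Every $g\in\mathbb R^I$ satisfies $\min_{p\in\mathcal P}\|g-p\|_J\le c\,w(J)T_J(g)$.*

*(b) If $w(J)>a$, there is $\chi_J\in[0,1]^I$, equal to $0$ left of $J$ and to $1$ right of $J$, such that for every $g\in\mathbb R^I$,*
$$\|D(\chi_Jg)-\iota_JDg\|_1\le c\big(T_J(g)+\|g\|_J/a\big).$$
*Here products are entrywise, and $\iota_J$ is the indicator of the windows that contain a point to the right of $J$.*

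*Proof.* We may assume $|J|\ge k+1$. Let $\bar g$ agree with $g$ on $J$ and be continued on each side by the polynomial through the nearest $k+1$ points of $J$. Then $T_I(\bar g)=T_J(g)$.

Write $g=\bar g+g^-+g^+$, with $g^-$ supported left of $J$ and $g^+$ right of $J$. No window meets both sides, so $Dg^+=\iota_JDg$. Also $\chi_Jg=\chi_J\bar g+g^+$. For (b), it therefore suffices to bound $T_I(\chi_J\bar g)$.

If $k=0$, then $w(J)=|J|^{1/2}$ and (a) is immediate. For (b), take $\chi_J=\mathbf 1\{i>\max J\}$. Then $T_I(\chi_J\bar g)\le|g_{\max J}|\le T_J(g)+\|g\|_J/w(J)$.

Now let $k\ge1$. Let $U$ be the convex hull of the design points of $J$, and let $L$ be its length. Let $F$ interpolate $\bar g$ as in Lemma A.1. The polynomial $\omega$ that attains $w(J)$ is orthogonal on $J$ to all polynomials of lower degree, so it has $k$ simple zeros in $U$.

Choose $p\in\mathcal P$ that agrees with $F$ at these zeros and has $p^{(k)}=F^{(k)}(\min U)$. Then $|(F-p)^{(k)}|\le cT_J(g)$ on $U$. The interpolation remainder formula and Rolle's theorem give, on $U$,
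$$|F-p|\le cT_J(g)\,|\omega|,\qquad |(F-p)^{(i)}|\le cL^{k-i}T_J(g)\quad(0\le i\le k). \tag{5}$$
The first inequality proves (a).

We next claim that every $p\in\mathcal P$ satisfies
$$\sup_U|p|\le cL^k\|p\|_J/w(J). \tag{6}$$
By rescaling, assume $U=[0,1]$. Let $\zeta_1,\dots,\zeta_d$ be the complex roots of $p$, and let $t_l$ be the point of $U$ nearest to $\zeta_l$. For $x\in U$,
$$\tfrac12|x-t_l|\,(1+|t_l-\zeta_l|)\le|x-\zeta_l|\le1+|t_l-\zeta_l|.$$
Hence $|p(x)|\ge2^{-k}\sup_U|p|\cdot|x^{k-d}\prod_l(x-t_l)|$. The last polynomial is monic of degree $k$, so its norm on $J$ is at least $w(J)$. This proves (6).

Combining (5), (6) and Markov's inequality for polynomials gives
$$\sup_U|F^{(i)}|\le cL^{k-i}\big(T_J(g)+\|g\|_J/a\big)\qquad(0\le i\le k).$$
Let $\chi_J$ be a fixed smooth step from $0$ to $1$, rescaled to $U$. For $1\le j\le k+1$, its $j$th derivative is supported on $U$ and bounded by $cL^{-j}$. Leibniz's rule now gives $\int|(\chi_JF)^{(k+1)}|\le c(T_J(g)+\|g\|_J/a)$, and Lemma A.1 finishes the proof. ∎

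**Lemma A.3** (Counting and bumps).

*(a) $N(\sqrt n)=1$, $\ N(a/2)\le4N(a)$, and $N(a)\le1+(n/a^2)^{1/(2k+1)}$.*

*(b) Any $2k+4$ consecutive cells at scale $a$ support a unit vector $\psi$ with $T(\psi)\le(2k+4)/a$.*

*Proof.* (a) If the design points of $J$ span a length $L_J$, then $w(J)\le|J|^{1/2}L_J^k$. This gives the first claim. Summing over cells and using Hölder's inequality gives the third:
$$(N(a)-1)\,a^{2/(2k+1)}\le\sum_J|J|^{1/(2k+1)}L_J^{2k/(2k+1)}\le n^{1/(2k+1)}.$$
For the second, at most $N(a)-1$ cells of scale $a/2$ contain the last point of a cell of scale $a$. The others lie in the at most $N(a)$ stretches of scale $a$. By (2), each stretch holds at most three of them.

(b) Group the cells into $k+2$ adjacent pairs. For pair $l$, let $h^{(l)}$ be the falling factorial vector that vanishes up to the end of the first cell and equals a polynomial $q_l$ afterwards. Thus $q_l^{(k)}=1$ and $T(h^{(l)})=1$.

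Since $\dim\mathcal P=k+1$, there is $\beta$ with $\|\beta\|_1=1$ and $\sum_l\beta_lq_l=0$. The vector $g=\sum_l\beta_lh^{(l)}$ is supported on the given cells, and $T(g)\le1$. On the two cells of pair $l$, it equals two polynomials whose $k$th derivatives differ by $\beta_l$. So $\|g\|\ge a\max_l|\beta_l|/2\ge a/(2k+4)$. Take $\psi=g/\|g\|$. ∎

### A.2. Analysis of the Pilot

**Lemma A.4.** *There is $c_0\ge1$ such that the following holds. Let $I$ consist of $u$ consecutive cells at scale $a$, where the tail counts as a cell.*

*(a) There are at most $2\cdot4^lu$ level-$l$ pieces, and $|\Psi_l|\le c4^lu$. For all $g$,*
$$\sum_{\psi\in\Psi_l}|\langle\psi,g\rangle|\le c2^{-l}aT_I(g),\qquad\|g-P_lg\|\le c_02^{-l}aT_I(g).$$

*(b) $\mathbb E\|\tilde\theta_I-\theta_I\|^2\le c_0\big(\varepsilon^{-5}u+\varepsilon aT_I(\theta)\big)$.*

*(c) The number $Q_I$ of nonzero thresholded coefficients in (3) is a sum of independent Bernoulli variables, with $\mathbb EQ_I\le c(u+aT_I(\theta))$. The pilot has at most $\kappa u+8Q_I$ polynomial pieces.*

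*Proof.* (a) By (2), a stretch splits into at most four stretches and three singletons. This gives the counts. A level-$l$ stretch has weight at most $2^{-l}a$ and carries at most $c$ vectors of $\Psi_l$, all orthogonal to $\mathcal P$. Apply Lemma A.2(a) and sum over stretches.

(b) Consider a true coefficient $\beta$ at level $l$, observed with noise $\varepsilon^{-1/2}\xi$, where $\xi$ is standard normal. If $|\xi|\le5\sqrt l$, its error is at most $\min(|\beta|,10\sqrt{l/\varepsilon})$. Otherwise its error is at most $2\varepsilon^{-1/2}|\xi|$. Its risk is thus at most
$$10\sqrt{l/\varepsilon}\,|\beta|+4\varepsilon^{-1}\,\mathbb E\,\xi^2\mathbf 1\{|\xi|>5\sqrt l\}.$$
By (a), the sum of these risks is at most $c\sqrt{l_0}\,\varepsilon^{3/2}aT_I(\theta)+cu/\varepsilon$. The projection term contributes $\varepsilon^{-1}\dim S_{l_0}\le c\varepsilon^{-5}u$. Finally, $l_0\le c/\varepsilon$.

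(c) The observed coefficients are independent. Each survives with probability at most $|\beta|+\mathbb P(|\xi|>2.5\sqrt l)$, and summing with (a) bounds $\mathbb EQ_I$. Each surviving vector adds at most eight breakpoints to those of level $l_0$. ∎

### A.3. The Order of the Minimax Risk

**Lemma A.5.**

*(a) $R(C)\ge1$, and $R_s(tC)\le\max(s,t)^2R(C)$ for $s,t\ge1$.*

*(b) If $aC\ge N(a)$, then $N(a)\le cR(C)$.*

*(c) $R(C)\le c(1+\nu)$, where $\nu=(nC^2)^{1/(2k+3)}$.*

*(d) If $C\ge2n(2\Delta)^k/\varepsilon$, then $n\le(1+\pi^2\varepsilon^2)R(C)$.*

*Proof.* (a) The ball contains all constant vectors, which gives $R(C)\ge1$. The minimax risk is nondecreasing in both the radius and the noise level, and $R_t(tC)=t^2R(C)$.

(b) Lemma A.3(b) gives $\lfloor(N(a)-1)/(2k+4)\rfloor$ orthonormal vectors, all of whose signed sums lie in the ball. With independent uniform signs, each contributes a fixed positive Bayes risk. Combine this with $R(C)\ge1$.

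(c) Apply Lemma A.4(b) to the whole design with $\varepsilon=1/4$, after adding noise. This gives $R(C)\le c(N(a)+aC)$ for every $a$. Take $a=\nu/C$, or $a=\sqrt n$ if $C=0$, and use Lemma A.3(a).

(d) By (4), the ball contains $[-1/\varepsilon,1/\varepsilon]^n$. The van Trees inequality with a cosine-squared prior gives Bayes risk at least $(1+\pi^2\varepsilon^2)^{-1}$ per coordinate. ∎

## B. Proofs for OAK

Fix $\theta$ and let $C=T(\theta)$. Let $j^*$ be the least $j\ge0$ with $a_jC\le N(a_j)$, and put $a=a_{j^*}$ and $N=N(a)$. If $j^*=0$, then $N=1$ and there are no full blocks. Otherwise $2aC>N(2a)\ge N/4$. Lemma A.5(a,b) therefore gives
$$aC\le N\le cR(C),\qquad\text{and}\qquad N\le8aC\ \text{ if a full block exists.} \tag{7}$$
Also $\log(j^*+2)\le c\Lambda$, because $N(a_j)\ge1$ for every $j$.

Call a block $I$ at scale $a$ *good* if it is full and $aT_I(\theta)\le A$. There are at most $N/m$ good blocks. For each of them, define the convex set
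$$\mathcal K_I=\{\vartheta\in\mathbb R^I:\ \|\vartheta-\theta_I\|\le3\rho,\ aT_I(\vartheta)\le A\}.$$
All priors below are finitely supported, and $B(\pi)$ is the Bayes risk at noise variance $s^2$. Define
$$\Phi_I(\lambda)=\sup_{\pi\text{ on }\mathcal K_I}\big\{B(\pi)-\lambda a\,\mathbb E_\pi T_I\big\},$$
$$G(v)=\sup\Big\{\sum_{I\text{ good}}B(\pi_I):\ \pi_I\text{ on }\mathcal K_I,\ \sum_{I\text{ good}}a\,\mathbb E_{\pi_I}T_I\le v\Big\}.$$

### B.1. Analysis of One Block

Let $\ell_I$ be the squared error of `FitBlock`$(I,a,\lambda)$. Put
$$r_I^2=c_0\big(\varepsilon^{-5}m+\varepsilon aT_I(\theta)\big),\qquad\zeta_I=\big(\|\tilde\theta_I-\theta_I\|-r_I\big)_+ .$$
The pilot is 1-Lipschitz in its data. Lemma A.4(b) and Gaussian concentration give $\mathbb P(\zeta_I>t)\le e^{-\varepsilon t^2/2}$.

By the choice of $l_1$, every $\vartheta$ with $aT_I(\vartheta)\le A$ satisfies $\|\vartheta-P_{l_1}\vartheta\|\le\gamma$. This applies to the convex hull of $\mathcal N$, so the output is always within $3\rho$ of the pilot. Hence, for every block,
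$$\ell_I\le c\big(\rho^2+\varepsilon aT_I(\theta)\big)+3\zeta_I^2. \tag{8}$$

**Lemma B.1.** *For a good block and $\lambda\in\mathcal L$, we have $\mathbb E\ell_I\le\Phi_I(\lambda)+\lambda aT_I(\theta)+c$.*

*Proof.* Here $r_I\le\rho/2$, so the event $\|\tilde\theta_I-\theta_I\|>\rho$ has probability at most $e^{-\varepsilon\rho^2/8}$. By (8) and Cauchy–Schwarz, it contributes at most $c\rho^2e^{-\varepsilon\rho^2/16}\le c$ to $\mathbb E\ell_I$. The point mass at $\theta_I$ shows that $\Phi_I(\lambda)+\lambda aT_I(\theta)\ge0$. It therefore suffices to prove the bound conditionally on a pilot with $\|\tilde\theta_I-\theta_I\|\le\rho$.

In that case $\mathcal N\subseteq\mathcal K_I$. Let $\vartheta$ be the minimizer for a cube that contains $P_{l_1}\theta_I$. Then $T_I(\vartheta)\le T_I(\theta)$. Both vectors are within $\gamma$ of their projections, so $\|\vartheta-\theta_I\|\le3\gamma$. It follows that $\vartheta\in\mathcal N$.

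The gains $g_t$ lie in an interval of length $H$. Exponential weights with rate $\eta$ has regret at most $\eta^{-1}\log|\mathcal N|+\eta\tau H^2/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For $\eta=4/H^2$ this is at most $\tau$, so
$$\frac1\tau\sum_tg_t(\vartheta)\le\frac1\tau\sum_t\langle\pi_t,g_t\rangle+1.$$
Since $\xi_t$ is independent of $\pi_t$,
$$\mathbb E[\langle\pi_t,g_t\rangle\mid\pi_t]=B(\pi_t)-\lambda a\,\mathbb E_{\pi_t}T_I\le\Phi_I(\lambda).$$
By convexity of the loss, for an independent standard Gaussian vector $\xi$,
$$\mathbb E\|\bar\mu(\vartheta+s\xi)-\vartheta\|^2\le\Phi_I(\lambda)+\lambda aT_I(\theta)+1.$$

This loss never exceeds $16\rho^2$. The laws of $\vartheta+s\xi$ and $Y_I^{(2)}$ are within $3\gamma$ in total variation distance, so substituting $Y_I^{(2)}$ costs at most $48$. Replacing $\bar\mu$ by $P_{l_1}\bar\mu$ and the target $\vartheta$ by $\theta_I$ moves the error vector by at most $4\gamma$. This costs at most $32\rho\gamma+16\gamma^2\le48$. ∎

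### B.2. Gluing the Block Priors

**Lemma B.2.** $G(aC+\varepsilon N)\le(1+c\varepsilon)R(C)+\varepsilon^{-c}$.

*Proof.* We may assume that a good block exists. Fix priors $\pi_I$ that are feasible for $G(aC+\varepsilon N)$, draw independent $\vartheta_I\sim\pi_I$, and let $\bar\vartheta_I=\mathbb E\vartheta_I$.

*Tapering.* Put $q=\varepsilon^{-7}$. Among cells $2,\dots,q+1$ of $I$, some cell $J$ has $a\,\mathbb ET_J(\vartheta_I)\le A/q=\varepsilon m$. Choose $J'$ in the same way among cells $m-q,\dots,m-1$. Let $\chi=\chi_J-\chi_{J'}\in[0,1]^I$, and set
$$\Theta_I=\bar\vartheta_I+\chi\,(\vartheta_I-\bar\vartheta_I).$$
With $\iota=\iota_J-\iota_{J'}$, which takes values in $\{0,1\}$, Lemma A.2(b) gives
$$D\Theta_I=\iota\,D\vartheta_I+(1-\iota)\,D\bar\vartheta_I+\mathrm{err},$$
$$\|\mathrm{err}\|_1\le c\big((T_J+T_{J'})(\vartheta_I-\bar\vartheta_I)+\rho/a\big).$$
Jensen's inequality gives $|(D\bar\vartheta_I)_i|\le\mathbb E|(D\vartheta_I)_i|$ for every $i$. Since $\rho\le c\varepsilon m$, we obtain
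$$a\,\mathbb ET_I(\Theta_I)\le a\,\mathbb ET_I(\vartheta_I)+c\varepsilon m,\qquad aT_I(\Theta_I)\le cA. \tag{9}$$

*Bayes risk.* From $y=\vartheta_I+s\xi$ and fresh noise $\xi'$, form
$$\bar\vartheta_I+\chi(y-\bar\vartheta_I)+s\sqrt{1-\chi^2}\,\xi'.$$
This vector is $\Theta_I$ plus independent Gaussian noise of variance $s^2$. Outside the first and last $q+1$ cells we have $\Theta_I=\vartheta_I$, so there we can estimate $\vartheta_I$ by the Bayes rule for $\Theta_I$. On the two ends, add noise to $y$ and use the pilot. Lemma A.4(b) and $\varepsilon^{-5}q=\varepsilon m$ give
$$B(\pi_I)\le B(\operatorname{law}\Theta_I)+c\varepsilon\big(m+a\,\mathbb ET_I(\vartheta_I)\big). \tag{10}$$

*Joining.* Put $\Theta_I=0$ on the blocks that are not good. Each $\Theta_I$ is then deterministic on its first and last $k+1$ points. Going from left to right, add a deterministic polynomial to each block after the first. Choose it so that the first $k+1$ values of the block (all its values, if there are fewer) lie on the polynomial through the last $k+1$ values of the preceding block.

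Call the concatenation $\Theta$. Then $D\Theta$ vanishes on every window that crosses a block boundary, and the blocks are independent. Hence
$$T(\Theta)=\sum_{I\text{ good}}T_I(\Theta_I),\qquad B(\operatorname{law}\Theta)=\sum_{I\text{ good}}B(\operatorname{law}\Theta_I).$$

*The hard constraint.* By (9), the variable $aT(\Theta)$ has mean at most $aC+c\varepsilon N$ and variance at most $cAN$. Chebyshev's inequality and (7) show that $T(\Theta)\le(1+c\varepsilon)C$, except with probability $cA/(\varepsilon^2N)$.

The support of $\Theta$ has squared diameter at most $36\rho^2N/m$. Take a nearly minimax estimator for radius $(1+c\varepsilon)C$ and project it onto the convex hull of this support. Together with Lemma A.5(a), this gives
$$B(\operatorname{law}\Theta)\le R_s\big((1+c\varepsilon)C\big)+\frac{36\rho^2N}{m}\cdot\frac{cA}{\varepsilon^2N}\le(1+c\varepsilon)R(C)+\varepsilon^{-c}.$$
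Summing (10) adds at most $c\varepsilon N\le c\varepsilon R(C)$. ∎

### B.3. Existence of a Good Candidate

**Lemma B.3.** *There is a deterministic index $\alpha^*$ with $z_{\alpha^*}\le c(\Lambda+\log\frac1\varepsilon)$ such that, for every $z>0$, with probability at least $1-2e^{-z}$,*
$$\|\hat\theta_{\alpha^*}-\theta\|^2+\varepsilon K_{\alpha^*}/\kappa\le(1+c\varepsilon)R(C)+\varepsilon^{-c}(1+z).$$

*Proof.* If $j^*>j_{\max}$, then $a_{j_{\max}}C>1$ and Lemma A.5(d) applies. Take the candidate $Y^{(2)}$. With probability at least $1-e^{-z}$, its loss is at most $s^2(n+2\sqrt{nz}+2z)\le(1+c\varepsilon)n+cz/\varepsilon$, which suffices. Assume from now on that $j^*\le j_{\max}$.

*The multiplier.* Put $v_0=\sum_{I\text{ good}}aT_I(\theta)\le aC$ and $v_1=v_0+\varepsilon N$. Bayes risk is concave in the prior, so $G$ is concave and nondecreasing on its domain. The domain contains $[v_0,\infty)$, and $0\le G\le9\rho^2N/m$. Thus $G$ has a supergradient $\lambda^*$ at $v_1$, with
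$$0\le\lambda^*\le\frac{9\rho^2}{\varepsilon m}\le\frac{\rho^2}2.$$
The inequality $G(v)\le G(v_1)+\lambda^*(v-v_1)$ yields $\sum_{I\text{ good}}\Phi_I(\lambda^*)+\lambda^*v_1\le G(v_1)$.

Round $\lambda^*$ up to $\lambda\in\mathcal L$, and take $\alpha^*=(j^*,\lambda)$. Each $\Phi_I$ is nonincreasing, so Lemmas B.1 and B.2 and (7) give
$$\sum_{I\text{ good}}\mathbb E\ell_I\le G(v_1)+\varepsilon N+cN/m\le(1+c\varepsilon)R(C)+\varepsilon^{-c}.$$

*The loss.* Let $W_I=\ell_I$ on good blocks and $W_I=3\zeta_I^2$ on the others. A full block that is not good has $\rho^2\le8c_0\varepsilon aT_I(\theta)$, and there is only one last block. By (8),
$$\|\hat\theta_{\alpha^*}-\theta\|^2\le\sum_IW_I+c\varepsilon aC+c\rho^2.$$
There are $M\le N/m+1$ blocks. Those that are not good contribute at most $6M/\varepsilon$ to $\sum_I\mathbb EW_I$. The $W_I$ are independent, and by (8) their sub-exponential norms are at most $c\rho^2$. Bernstein's inequality gives, with probability at least $1-e^{-z}$,
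$$\sum_I(W_I-\mathbb EW_I)\le c\rho^2(\sqrt{Mz}+z)\le M+c\rho^4z.$$
By (7), all these additional terms are at most $c\varepsilon R(C)+\varepsilon^{-c}(1+z)$.

*The pieces.* We have $K_{\alpha^*}\le\kappa N+8\sum_IQ_I$. By Lemma A.4(c) and Chernoff's bound, $\sum_IQ_I\le cN+z$ with probability at least $1-e^{-z}$. On that event, $\varepsilon K_{\alpha^*}/\kappa\le c\varepsilon(R(C)+z)$. ∎

### B.4. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Write $\ell_\alpha=\|\hat\theta_\alpha-\theta\|^2$. The candidates are independent of $Y^{(3)}$, and $\sum_\alpha e^{-z_\alpha}\le1$. So with probability at least $1-e^{-z}$, for all $\alpha$,
$$
\begin{aligned}
2\langle Y^{(3)}-\theta,\hat\theta_\alpha-\hat\theta_{\alpha^*}\rangle
&\le2\|\hat\theta_\alpha-\hat\theta_{\alpha^*}\|\sqrt{2(z+z_\alpha)/\varepsilon}\\
&\le\varepsilon(\ell_\alpha+\ell_{\alpha^*})+4\varepsilon^{-2}(z+z_\alpha).
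\end{aligned}
$$
Comparing the selection criterion at $\hat\alpha$ and at $\alpha^*$ gives
$$(1-\varepsilon)\ell_{\hat\alpha}+\varepsilon K_{\hat\alpha}/\kappa\le(1+\varepsilon)\ell_{\alpha^*}+\varepsilon K_{\alpha^*}/\kappa+4\varepsilon^{-2}(z+z_{\alpha^*}).$$
Take $z=\log(3/\delta)$. By Lemma B.3, with total probability at least $1-\delta$, the right side is at most $(1+c\varepsilon)R(C)+\varepsilon^{-c}(\Lambda+\log\frac1\delta)$. This bounds both the loss and the number of knots. The running time was bounded in Section 4.3. ∎

*Proof of Corollary 5.2.* Part (a) follows from Lemma A.5(c) and $\Lambda\le c(1+\nu)$. For (b), integrate the tail bound over $\delta$, and use that $R$ and $\Lambda$ are nondecreasing in $C$. The additive term is $O((\log\log n)^2)$, and $\varepsilon\to0$. On equally spaced designs $R(C)\asymp\nu$, as shown after (11) below. ∎

## C. Proofs for Trend Filtering

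### C.1. A One-Dimensional Obstruction

**Lemma C.1.** *For each $b>0$ there is $\eta(b)>0$ with the following property. Let $X=U+\xi$, where $U$ is finitely supported and $\xi$ is an independent standard Gaussian. If a measurable $g$ satisfies $|g(x)-x|\le b$ for all $x$, and $\mathbb P(g(X)=0)\ge1/4$, then*
$$\mathbb E\big(g(X)-\mathbb E[U\mid X]\big)^2\ge\eta(b).$$

*Proof.* Otherwise there are pairs $(U_i,g_i)$ along which the expectation tends to zero. Pass to a subsequence on which the laws of $U_i$ converge vaguely to a measure $\pi$.

Let $\varphi$ be the standard normal density. The densities of $X_i$ converge locally uniformly to $p(x)=\int\varphi(x-u)\,\pi(du)$. The zero set $E_i$ of $g_i$ lies in $[-b,b]$, so $\int_{-b}^bp\ge1/4$. Thus $\pi\ne0$, and $p>0$ everywhere. The posterior means therefore converge locally uniformly to the real analytic function
$$\mu(x)=\frac1{p(x)}\int u\,\varphi(x-u)\,\pi(du).$$
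It follows that $g_i\to\mu$ in $L^2$ on compact sets, and hence $|\mu(x)-x|\le b$ for all $x$.

The densities of $X_i$ are at most $1$, so each $E_i$ has Lebesgue measure at least $1/4$. Also $\int_{E_i}\mu^2\to0$. A nonzero analytic function has finitely many zeros in $[-b,b]$, so this forces $\mu\equiv0$. That contradicts $|\mu(x)-x|\le b$. ∎

### C.2. Proof of Theorem 5.3

Let $a=\nu/C$. Both $\nu$ and $n/\nu$ tend to infinity, and all statements below are for large $n$.

*Test vectors.* On the equally spaced design, Riemann sums give $w(J)\asymp|J|^{k+1/2}n^{-k}$ for large $|J|$. So for each fixed $t>0$,
$$N(ta)\asymp t^{-2/(2k+1)}\nu, \tag{11}$$
with constants that depend only on $k$. Since $N(2a)\le1+\nu\le2aC$, Lemma A.5(b,c) gives $\nu/c\le R(C)\le c_1\nu$.

Group the cells at scale $ta$ into $M_t\asymp t^{-2/(2k+1)}\nu$ runs $J_l$, each of $(k+2)(2k+4)$ cells. Each run has weight at most $cta$ and supports $k+2$ disjoint bumps from Lemma A.3(b). Some unit-norm combination $\psi_l$ of these bumps is orthogonal to $\mathcal P$. Using Lemma A.2(a), we get
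$$T(\psi_l)\le\frac{c_2}{ta},\qquad|\langle\psi_l,g\rangle|\le c_2ta\,T_{J_l}(g)\quad\text{for all }g. \tag{12}$$

*Noise.* Build the basis of Section 4.1 on the whole design at a scale $b$, and let
$$W_b^2=\|P_0Z\|^2+\sum_{l\ge0}\sum_{\psi\in\Psi_l}\big(|\langle\psi,Z\rangle|-5\sqrt l\big)_+^2.$$
Lemma A.4(a) and Cauchy–Schwarz give
$$\langle Z,g\rangle\le W_b\|g\|+c_3b\,T(g)\quad\text{for all }g,\qquad\mathbb EW_b^2\le cN(b). \tag{13}$$

Write $\hat\theta=\hat\theta_\lambda^{\rm tf}$. Its optimality conditions are
$$\langle Y-\hat\theta,g\rangle\le\lambda T(g)\quad\text{for all }g,\qquad\text{with equality at }g=\hat\theta. \tag{14}$$
We may assume that its worst-case risk is at most $2c_1\nu$, since otherwise that risk exceeds $2R(C)$.

*Step 1: $\lambda\ge a/c$.* Take $\theta=0$. If $\lambda\le ta/c_2$, then (12) and (14) give $|\langle\psi_l,\hat\theta\rangle|\ge|\langle\psi_l,Z\rangle|-1$. The risk is then at least $M_t\,\mathbb E(|Z_1|-1)_+^2$. This exceeds $2c_1\nu$ when $t$ is a small enough constant.

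*Step 2: $\lambda\le ca$.* Take $\theta=\beta\sum_l\psi_l$ with $\beta=t\nu/(c_2M_t)$. Then $T(\theta)\le C$, and $\beta$ is bounded for fixed $t$. For $t\ge1$ we have $\|\theta\|^2\ge t^2\nu/c$.

Suppose $\lambda\ge(c_2\beta t+c_3)a$. Then (12)–(14) give
$$\|\hat\theta\|^2=\langle Y,\hat\theta\rangle-\lambda T(\hat\theta)\le W_a\|\hat\theta\|.$$
So $\mathbb E\|\hat\theta\|^2\le c\nu$, and the risk is at least $\|\theta\|^2/2-c\nu$. This exceeds $2c_1\nu$ when $t$ is a large enough constant.

*Step 3: there are few knots.* Let $T(\theta)\le C$ and $g=\hat\theta-\theta$. By (14), $\lambda T(\hat\theta)-\lambda T(\theta)\le\langle Z,g\rangle$, and hence $\lambda T(g)\le\langle Z,g\rangle+2\lambda C$. Applying (13) with $b=\lambda/(2c_3)$ gives
$$\langle Z,g\rangle\le2W_b\|g\|+2\lambda C.$$
By Steps 1 and 2 and Lemma A.3(a), the right side has mean at most $c\nu$. The degrees-of-freedom formula of Tibshirani and Taylor (2012) states that $\mathbb E\langle Z,\hat\theta\rangle=k+1+\mathbb E\|D\hat\theta\|_0$. Therefore $\mathbb E\|D\hat\theta\|_0\le c\nu$.

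Fix a small constant $t$ for which $M_t$ is at least twice this bound. By (12), $\langle\psi_l,\hat\theta\rangle=0$ whenever $T_{J_l}(\hat\theta)=0$. So every $\theta$ in the ball satisfies
$$\sum_l\mathbb P\big(\langle\psi_l,\hat\theta\rangle=0\big)\ge M_t/2. \tag{15}$$

*Step 4: distance from every Bayes rule.* Draw $\theta$ from any finitely supported prior on the ball, and let $\mu(Y)$ be the posterior mean. Put $Y_l^\perp=Y-\langle\psi_l,Y\rangle\psi_l$ and $p_l=\mathbb P(\langle\psi_l,\hat\theta\rangle=0\mid Y_l^\perp)$. By (15), $\sum_l\mathbb P(p_l\ge1/4)\ge M_t/4$.

Condition on $Y_l^\perp$. Then $X=\langle\psi_l,Y\rangle$ equals $U=\langle\psi_l,\theta\rangle$ plus independent standard Gaussian noise. By (12), (14) and Step 2, the coefficient $\langle\psi_l,\hat\theta\rangle$ is a function of $X$ that stays within $\lambda T(\psi_l)\le c_4$ of $X$. Lemma C.1 applies whenever $p_l\ge1/4$. Since the $\psi_l$ are orthonormal,
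$$\mathbb E\|\hat\theta-\theta\|^2-\mathbb E\|\mu-\theta\|^2=\mathbb E\|\hat\theta-\mu\|^2\ge\eta(c_4)M_t/4\ge\nu/c.$$

By the minimax theorem (Johnstone, 2019, Chapter 4), $R(C)$ is the supremum of the Bayes risks of finitely supported priors on the ball. The worst-case risk of $\hat\theta$ is therefore at least $R(C)+\nu/c$. Since $R(C)\le c_1\nu$, this is at least $(1+\eta_k)R(C)$ for some $\eta_k\in(0,1]$ that depends only on $k$. ∎
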